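# Polynomial ensembles, spacing distributions and the length of multimatrix chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that every polynomial ensemble of $N$ real points is a limit, in total variation, of spectra of the first matrix in a Gaussian chain of $N+1$ Hermitian $N\times N$ matrices modified by nonnegative weight functions. For $N\ge3$ the number $N+1$ is optimal. Multiply the density of one diagonal entry of a GUE matrix by a bounded, positive, continuous, nowhere analytic function. The resulting gap probabilities are not limits of those of any matrix in chains of length at most $N$ with nonnegative weights. For biorthogonal ensembles whose two determinants are both nonnegative on ordered configurations, the corresponding length is $2N+1$, again optimal for $N\ge 3$.

## 1. Weighted chains and their spectra.

Let $\mu_1,\dots,\mu_m$ be positive Radon measures on $\mathbb R$, and let $\Delta$ be the Vandermonde determinant in $N$ variables. A *chain of length $m$* is a probability measure on $(\mathbb R^N)^m$ of the form

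$$
\frac1Z\,\Delta(x^{(1)})\prod_{j=1}^{m-1}\det\big(e^{x^{(j)}_ax^{(j+1)}_b}\big)\,\Delta(x^{(m)})\prod_{j,a}d\mu_j(x^{(j)}_a),\qquad 0<Z<\infty. \tag{1.1}
$$

For $d\mu_j=e^{-V_j}dx$, this is the eigenvalue law of Hermitian matrices with density proportional to $\exp\operatorname{tr}(\sum M_jM_{j+1}-\sum V_j(M_j))$, whose correlation kernel was found by Eynard and Mehta [EM]. The law of $x^{(k)}$ will be called the *$k$-th level* of the chain.

Soshnikov [S] identified the Janossy kernel of such an ensemble with the kernel obtained by restricting the $\mu_j$ to the complements of the given sets. Harnad [H] extended this to arbitrary modifications $\mu_j\mapsto(1-w_j)\mu_j$, showing that the new kernel is always given by a Fredholm resolvent of the old one. Thus the Gaussian chain alone yields the kernels of all chains with

$$
d\mu_j=(1-w_j(x))\,e^{-x^2}dx,\qquad 0\le w_j\le1. \tag{1.2}
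$$

We determine which spectra can be approximated with this freedom, and how many weight functions are needed.

For $\phi:\mathbb R\to\mathbb R^N$, write $D_\phi(x):=\det(\phi_a(x_b))$. Put

$$
v(t):=(1,t,\dots,t^{N-1}),\qquad \mathcal L_\nu\eta(s):=\int e^{st}\eta(t)\,d\nu(t).
$$

A *curve of depth $d$* is a map

$$
\Phi=A\,\mathcal L_{\nu_d}\cdots\mathcal L_{\nu_1}v,\qquad A\in GL_N(\mathbb R), \tag{1.3}
$$

where the $\nu_i$ are finite positive measures with compact supports containing at least $N$ points. Since $\det(e^{s_at_b})>0$ for increasing $s$ and $t$, Andréief's identity shows that $D_\Phi$ has a constant strict sign on increasing $N$-tuples. In particular, $\ell\Phi$ has at most $N-1$ zeros for each nonzero linear functional $\ell$. By the same identity, the $k$-th level of a chain with compactly supported measures is proportional to

$$
D_\Psi(x)D_\Phi(x)\prod_a d\mu_k(x_a), \tag{1.4}
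$$

where $\Psi=\mathcal L_{\mu_{k-1}}\cdots\mathcal L_{\mu_1}v$ has depth $k-1$ and $\Phi=\mathcal L_{\mu_{k+1}}\cdots\mathcal L_{\mu_m}v$ has depth $m-k$.

Call a measurable map $\phi$ a *positive system* if $D_\phi\ge0$ on almost all increasing $N$-tuples. By (1.4), the natural candidates for approximation are the biorthogonal ensembles [B]

$$
Z^{-1}D_\psi(x)D_\phi(x)\,dx,\qquad \psi,\phi\ \text{positive systems},\quad 0<Z<\infty. \tag{1.5}
$$

Those with $\psi=v$ are exactly the *polynomial ensembles*. They include external source models and the squared singular values of products of complex Ginibre matrices (see [Ku]).

**Theorem 1:** *Every polynomial ensemble of $N$ points is a limit in total variation of first levels of chains of length $N+1$. Every ensemble (1.5) is such a limit of middle levels of chains of length $2N+1$. The measures may be taken of the form (1.2).*

The main result is that neither length can be reduced, even for a much weaker notion of approximation. Say that $\pi_n\to\pi$ *in spacing* if, for every finite union $I$ of compact intervals, the probability of having no point in $I$ converges. When $\pi$ has a density, this follows from weak convergence.

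Let $h$ be a bounded, positive, continuous function on $\mathbb R$ which is real analytic on no interval. Choose $f$ with $f^{(N-1)}=h$, and put

$$
\gamma(x):=(1,x,\dots,x^{N-2},f(x)).
$$

Then $D_\gamma=\Delta\cdot f[x_1,\dots,x_N]$, and the divided difference is positive. Define

$$
\pi'\propto\Delta(x)D_\gamma(x)\prod_a e^{-x_a^2/2}dx_a,\qquad
\pi''\propto D_\gamma(x)^2\prod_a e^{-x_a^2/2}dx_a. \tag{1.6}
$$

The polynomial ensemble $\pi'$ is the spectrum of the Hermitian matrix with density proportional to

$$
h(M_{11})\,e^{-\frac12\operatorname{tr}M^2}.
$$

Indeed, $M_{11}=\sum_a|U_{1a}|^2x_a$, and the vector $(|U_{1a}|^2)$ is uniform on the simplex under Haar measure. By the Hermite–Genocchi formula, the angular average of $h(M_{11})$ is therefore $(N-1)!\,f[x_1,\dots,x_N]$. One may take $h=1+\varepsilon\sum_{k\ge1}e^{-2^{k/2}}\cos(2^kx)$, so the perturbation of the GUE can be smooth and arbitrarily small.

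**Theorem 2:** *Let $N\ge3$. No sequence of levels of chains of length at most $N$ converges in spacing to $\pi'$. No sequence of levels of chains of length at most $2N$ converges in spacing to $\pi''$. Here the positive measures $\mu_j$ and the position of the level are arbitrary, and may vary along the sequence.*

These statements concern one spectrum at fixed $N$. They contrast with the double scaling limit, in which two matrices already produce all the $(p,q)$ critical points, as proposed by Douglas and worked out in [DKK].

The closest precedent for Theorem 1 is the factorization of totally positive matrices due to Whitney [W] and Loewner [Ln], together with the representation of complete Chebyshev systems by iterated integrals [Ka]. We use Whitney's reduction and the classical device of Gaussian smoothing (see also [BGKP]). Kuijlaars [Ku] realized one such integration by adding a row and a column to a random matrix. The new point in Theorem 1 is that one link of the chain performs one integration, at fixed matrix size.

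We know of no earlier lower bound like Theorem 2. It depends on positivity, since with signed weights three matrices approximate every polynomial ensemble, whatever $N$ (see the final remarks). Its proof shows that, however the measures degenerate, a link locally either makes the limit analytic or performs at most one integration.

## 2. Proof of Theorem 1.

Restricting the points to the set $\{|x|+|\psi(x)|+|\phi(x)|\le r\}$ changes (1.5) arbitrarily little in total variation when $r$ is large. It therefore suffices to prove the following. Let $\phi$ be a bounded positive system on $[-r,r]$ with components independent in $L^2$. Then there are curves $\Phi_n$ of depth $N$ and bounded functions $\omega_n\ge0$ such that

$$
\omega_n\Phi_n\to\phi\quad\text{in } L^2[-r,r]. \tag{2.1}
$$

For a polynomial ensemble we then take $d\mu_1=\omega_n\,dx$ on $[-r,r]$. In general we approximate $\psi$ in the same way, and give the middle level the product of the two weights. In both cases the densities (1.4) converge in $L^1$. Atoms of the remaining measures may be spread uniformly over short intervals, which changes the curves arbitrarily little on $[-r,r]$. All the measures then have bounded, compactly supported densities, and so are constant multiples of measures (1.2).

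*Discretization.* Divide $[-r,r]$ into $L$ equal cells, and let $F(i)\in\mathbb R^N$ be the average of $\phi$ over the $i$-th cell. For large $L$, this step function is close to $\phi$, and the matrix $F$ has rank $N$ and nonnegative maximal minors. Put

$$
G(y):=\sum_{l=1}^Le^{-K(y-l)^2}F(l).
$$

Then $G(i)\to F(i)$ as $K\to\infty$. By the Cauchy–Binet formula, $D_G>0$ on all increasing real $N$-tuples. It is enough to approximate the step function with values $G(i)$. Let $W_N\subset\mathbb R^L$ be the span of its $N$ components.

*Factorization.* For a subspace $W\subset\mathbb R^{l}$, put

$$
\Sigma W:=\{u\in\mathbb R^{l+1}:(u_{i+1}-u_i)_{i\le l}\in W\}.
$$

We claim that there are positive diagonal matrices $D_k$ and subspaces $W_k\subset\mathbb R^{L-N+k}$, with $W_0=0$, such that

$$
W_k=D_k\,\Sigma W_{k-1},\qquad k=1,\dots,N. \tag{2.2}
$$

Choose a basis $g_1,\dots,g_N$ of the span of the components of $G$ with $g_a(L+N+1-b)=\delta_{ab}$. For $y_1<\dots<y_k\le L$, the determinant $\det(g_a(y_b))_{a,b\le k}$ is a fixed nonzero multiple of $D_G(y_1,\dots,y_k,L+1,\dots,L+N-k)$. After changing signs of the $g_a$, we therefore have

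$$
\det\big(g_a(i+b)\big)_{a,b\le k}>0,\qquad k\le N,\quad 0\le i\le L-k.
$$

Dividing by $g_1$ and subtracting consecutive columns shows that the first differences of $g_2/g_1,\dots,g_N/g_1$ have the same property, with $(N-1,L-1)$ in place of $(N,L)$. Take their span for $W_{N-1}$, take $D_N=\operatorname{diag}(g_1)$, and iterate. This gives (2.2).

*Integration by one link.* For large $R$, consider the two increasing grids

$$
\sigma_i:=R^{2i},\qquad\tau_i:=-R^{-2i-1},\qquad i=1,\dots,L.
$$

As $R\to\infty$, the matrix $(e^{\sigma_i\tau_l})$ tends to the invertible matrix $U$ with $U_{il}=1$ for $i\le l$ and $U_{il}=0$ otherwise. Since $U^{-1}$ takes differences of consecutive entries, we have

$$
\begin{aligned}
U(\mathbb R^p\oplus W\oplus\mathbb R^{p'})&=\mathbb R^p\oplus\Sigma W\oplus\mathbb R^{p'-1}&&(p'\ge1),\\
U^T(\mathbb R^p\oplus W\oplus\mathbb R^{p'})&=\mathbb R^{p-1}\oplus\Sigma W\oplus\mathbb R^{p'}&&(p\ge1).
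\end{aligned} \tag{2.3}
$$

Moreover, if $p+p'=N-1$, then in the Grassmannian

$$
\operatorname{span}\{(\sigma_i^{\,a-1-p})_i:1\le a\le N\}\longrightarrow\mathbb R^p\oplus\mathbb R\mathbf 1\oplus\mathbb R^{p'}. \tag{2.4}
$$

To see this, note that the Plücker coordinate indexed by $i_1<\dots<i_N$ is asymptotic to $\prod_a\sigma_{i_a}^{a-1-p}$. This is of maximal order exactly when the first $p$ indices are as small as possible and the last $p'$ as large as possible. It does not depend on $i_{p+1}$. In the same way, the polynomials of degree less than $N$ on the grid $\tau$, multiplied by $|\tau_i|^{-p'}$, have the limit (2.4).

Let the $k$-th grid be $\sigma$ if $N-k$ is even, and $\tau$ otherwise. Each passage from one grid to the next tends to $U$ or $U^T$. Let $p'$ and $p$ be the numbers of passages of these two kinds among the grids $1,\dots,N$.

For $k\le N-1$, let $\nu_k$ be carried by the $k$-th grid. Its masses are the entries of $D_k$ on the middle block of (2.3), and $1$ elsewhere. Multiply $\nu_1$ also by $\sigma_i^{-p}$ or $|\tau_i|^{-p'}$, according to its grid. By (2.2)–(2.4), the span of the components of $\mathcal L_{\nu_{N-1}}\cdots\mathcal L_{\nu_1}v$ on the grid $\sigma$ tends to $\Sigma W_{N-1}=D_N^{-1}W_N$. Hence there are curves $\eta$ of depth $N-1$, depending on $R$, with

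$$
\eta(\sigma_i)\to G(i)/d_i,\qquad D_N=\operatorname{diag}(d_i).
$$

*The remaining link.* Let $y_l$ be the common endpoint of cells $l$ and $l+1$. Put

$$
\nu_N:=\sum_i\kappa_i\delta_{\sigma_i},\qquad\kappa_i:=\exp\Big(-\sum_{l<i}y_l(\sigma_{l+1}-\sigma_l)\Big). \tag{2.5}
$$

The ratio of consecutive terms of $S(x):=\sum_l\kappa_le^{x\sigma_l}$ is $e^{(x-y_l)(\sigma_{l+1}-\sigma_l)}$. The $i$-th term therefore dominates in the interior of cell $i$. Set $\omega:=d_i/S$ on that cell. Then $\omega\,\mathcal L_{\nu_N}\eta\to G(i)$ there, boundedly. This proves (2.1), and hence the theorem. ∎

## 3. Proof of Theorem 2.

Suppose that levels $\pi_n$ of chains of the stated lengths converge in spacing to $\pi'$ or $\pi''$. Restricting the measures to large intervals changes $\pi_n$ by at most $1/n$ in total variation. We may thus assume that $\pi_n$ has the form (1.4), with curves $\Psi_n,\Phi_n$.

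To avoid repeated extraction of subsequences, fix a free ultrafilter on $\mathbb N$. Limits in $n$ are taken along it, and assertions about sequences are meant for a set of $n$ belonging to it. In particular, the depths may be taken to be constant. The index $n$ is usually omitted. We write $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $a/b$ lies between positive constants independent of $n$. "For most $x$" means for all but countably many $x$.

All signed measures below are finite and compactly supported. Such a measure $\rho$ has *at most $q$ sign changes* if $\mathbb R$ splits into $q+1$ intervals on each of which $\rho$ has one sign. If $\rho$ does change sign, multiplication by a suitable $t-c$ removes a sign change, and acts as $\partial_s-c$ on the transform $\int e^{st}d\rho(t)$. Together with Rolle's theorem, this gives the classical *Laguerre rule* [Ka]: the transform either vanishes identically or has at most $q$ real zeros.

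A sequence of continuous maps $F:\mathbb R\to\mathbb R^N$, $F\not\equiv0$, is *tame* if, for some $q$ independent of $n$, every $\ell F$ vanishes identically or has at most $q$ zeros. Sequences of curves $\eta$ of the form (1.3) are tame. So are the products $P\eta$ with nonzero polynomials of bounded degree, and their transforms $\mathcal L_\nu(P\eta)$ when these are nonzero. Put $\hat F:=F/|F|$, with $\hat F:=0$ at the zeros of $F$.

A *scale* on a compact interval $J$ is a sequence of strictly increasing functions $s:J\to\mathbb R$. We write $s(J):=[s(\min J),s(\max J)]$. Subintervals of $J$ are always nondegenerate and independent of $n$. By the pigeonhole principle, $J$ can be shrunk so that $s(J)$ avoids any bounded number of points depending on $n$.

**Lemma 1:** *If $F$ is tame, then for most $x\in J$ there is a unit vector $\beta(x)$ such that*

$$
\lim_{\epsilon\to0}\ \lim_n\ \sup_{s([x-\epsilon,x+\epsilon])}|\hat F-\beta(x)|=0. \tag{3.1}
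$$

*Proof:* Cut the line at the zeros of those functions $F_a$ and $F_a\pm F_b$ that do not vanish identically. On each of the boundedly many pieces, some component $F_a$ is largest in modulus. Each ratio $F_b/F_a$ is constant there, or takes every value in $[-1,1]$ at most $q$ times, so its variation is at most $2q$.

The total variation of $\hat F$ is therefore bounded by a constant $C$. Hence the limiting oscillation of $\hat F$ on $s([x-\epsilon,x+\epsilon])$ exceeds $\delta$ for at most $C/\delta$ points $x$. Where it vanishes, take $\beta(x)=\lim\hat F(s(x))$. ∎

We call $\beta$ the *profile* of $F$ along $s$. It is continuous on the set where it is defined. It is called *analytic* on an interval if, for most $x$ in it, $\beta(x)$ is a multiple of $\alpha(\theta(x))$, where $\alpha$ is a real analytic map on an open interval and $\theta$ is a monotone function with values in that interval. Constant profiles are analytic. Finally, let

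$$
O_i(x):=\operatorname{span}\big(\gamma(x),\gamma'(x),\dots,\gamma^{(i)}(x)\big),\qquad 0\le i\le N-2,
$$

which has dimension $i+1$, and let $O_{-1}:=0$. A profile has *order at most $i$* if $\beta(x)\in O_i(x)$ for most $x$.

The theorem follows from four assertions.

**(A)** *After invertible linear maps depending on $n$, one of $\Psi_n,\Phi_n$ has profile $\hat\gamma$ along the scale $s(x)=x$ on some interval. If the limit is $\pi''$, both do.*

**(B)** *A profile of order at most $N-3$ is analytic on no subinterval.*

**(C)** *Every profile of a sequence of curves of depth $0$ is analytic on some subinterval.*

**(D)** *Let $\eta$ and $\Gamma=\mathcal L_\nu\eta$ be sequences of curves (1.3) of consecutive depths. Suppose that the profile of $\Gamma$ along $s$ has order at most $i\le N-3$. Then, on a subinterval and along a suitable scale, $\eta$ has a profile of order at most $i+1$. If $s(x)=x$, or if $\eta$ has depth $0$, the order is at most $i$.*

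Two further lemmas will be used.

**Lemma 2:** *Let $G$ and its derivative $G'$ be tame. After shrinking $J$, either $|G|\asymp a$ uniformly on $s(J)$ for some sequence of constants $a>0$, or the profiles of $G$ and $G'$ agree for most $x$ up to a fixed sign.*

*Proof:* By Lemma 1, we can choose $\ell$ and shrink $J$ so that $\ell G\asymp|G|>0$ on $s(J)$ and $\ell G'$ does not change sign there. Then $\ell G$ is monotone. So if $|G(s(x))|\asymp|G(s(y))|$ for some $x<y$, the first alternative holds on $[x,y]$. Otherwise, one term dominates on the left of

$$
G(s(x+\epsilon))-G(s(x-\epsilon))=\int_{s(x-\epsilon)}^{s(x+\epsilon)}G'.
$$

Let both profiles be defined at $x$, and let $\epsilon\to0$. The limiting direction of the left side tends, up to sign, to the profile of $G$. That of the right side tends to the profile of $G'$. By continuity, the sign is locally constant. ∎

**Lemma 3:** *Let $g_n$ be transforms of measures with at most $q$ sign changes, uniformly bounded on $(0,1)$. Then $g_n$ converges locally uniformly on $(0,1)$ to a real analytic function.*

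*Proof:* By Montel's theorem, it suffices to bound $g$ on compact subsets of the strip $0<\operatorname{Re}s<1$. We do so by induction on $q$, assuming only that $\int g\chi$ is bounded for every $\chi\in C_c^\infty(0,1)$.

If $q=0$, then $|g|$ is convex on the real line, and hence locally bounded on $(0,1)$. Also $|g(s)|\le|g(\operatorname{Re}s)|$.

Otherwise, choose $c$ so that $g_1:=(g'-cg)/(1+|c|)$ is the transform of a measure with fewer sign changes. By induction, $g_1$ is locally bounded in the strip. Using the symmetry $s\mapsto1-s$, assume $c\le0$. Given a compact subset $K$ of the strip, choose $\delta>0$ with $\operatorname{Re}s\ge3\delta$ on $K$. Then

$$
g(s)=g(\delta)e^{c(s-\delta)}+(1+|c|)\int_\delta^se^{c(s-z)}g_1(z)\,dz.
$$

For $s\in K\cup[\delta,2\delta]$, we have $|e^{c(s-z)}|\le e^{-\kappa|c||s-z|}$ along the segment of integration, with a fixed $\kappa>0$. The second term is therefore bounded. Testing against a nonnegative bump function in $(\delta,2\delta)$ shows that $|g(\delta)|e^{c\delta}$ is bounded. This bounds the first term on $K$. ∎

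*Proof of (A):* Let $\pi$ be the limit, and let $(\psi,\phi)$ be $(v,\gamma)$ or $(\gamma,\gamma)$ accordingly. Write $\pi_n\propto p_n(x)\prod d\mu_n(x_a)$, with $p_n=|D_{\Psi_n}D_{\Phi_n}|$. For disjoint compact intervals $B_1,\dots,B_N$, the probability that all are occupied equals $N!\,\pi_n(B_1\times\dots\times B_N)$. By inclusion–exclusion, it converges to the corresponding positive value for $\pi$.

Take $N+2$ distinct points $x,x',y,y',r_1,\dots,r_{N-2}$. For any of the four curves, say $\Phi$, write $[x,y]:=D_\Phi(x,y,r)$. The three-term Plücker relation gives

$$
X_\Phi:=\frac{[x,y][x',y']}{[x,y'][x',y]},\qquad X_\Phi-1=\frac{[x,x'][y,y']}{[x,y'][x',y]}. \tag{3.2}
$$

The signs of these two quantities depend only on the order of the points. It follows that $y\mapsto p_n(x',y,r)/p_n(x,y,r)$ is monotone on each interval avoiding $x,x',r$, in a direction that depends only on the order of the points.

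Let $B,B'$ be disjoint compact intervals, and let $z\in\mathbb R^{N-1}$ have distinct coordinates outside them. Then

$$
R_n(z):=\int_{B'}p_n(x,z)\,d\mu_n(x)\Big/\int_Bp_n(x,z)\,d\mu_n(x)
$$

is locally monotone in each coordinate of $z$, in directions independent of $n$. For a small box $C$, the ratio $\pi_n(B'\times C)/\pi_n(B\times C)$ is an average of $R_n$ over $C$. Two suitably oriented boxes with vertex $z$ thus bound $R_n(z)$ from above and below. Shrinking them shows that $R_n(z)$ converges to its analogue for $\pi$, which is continuous.

Next, $R_n(y',r)/R_n(y,r)$ is the quotient of averages over $B'$ and $B$ of the locally monotone function $p_n(\cdot,y',r)/p_n(\cdot,y,r)$. Take $B,B'$ with endpoints $x,x'$, lying on the sides that give an upper or a lower bound, and shrink them. We obtain

$$
X_{\Psi_n}X_{\Phi_n}\to X_\psi X_\phi .
$$

By (3.2), the same conclusion with $x'$ and $y$ exchanged gives the convergence of $(X_{\Psi_n}-1)(X_{\Phi_n}-1)$. Hence, as unordered pairs,

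$$
\{\lim X_{\Psi_n},\lim X_{\Phi_n}\}=\{X_\psi,X_\phi\}. \tag{3.3}
$$

It remains to match these pairs consistently, a step analogous to recovering a matrix from its principal minors [Ly]. Fix $z_1<\dots<z_N<y_0$. Normalize each of the four curves by a linear map so that $\Phi(z_a)$ lies on the $a$-th coordinate axis and $\Phi(y_0)=(1,\dots,1)$. Its components are then positive on $[y_0,\infty)$. There put

$$
\lambda_\Phi(x):=\big(\log(\Phi_a(x)/\Phi_1(x))\big)_{a\le N}.
$$

The quantity $\Phi_a(x)\Phi_b(x')/(\Phi_b(x)\Phi_a(x'))$ is the cross ratio $X_\Phi$ with $y=z_b$, $y'=z_a$, and $r$ the remaining $z_c$. By (3.3), the limits $\lambda_\Psi,\lambda_\Phi$ of $\lambda_{\Psi_n},\lambda_{\Phi_n}$ are therefore finite, and $\lambda_\Psi+\lambda_\Phi=\lambda_\psi+\lambda_\phi$.

Let $u:=\lambda_\Psi-\lambda_\Phi$ and $u^0:=\lambda_\psi-\lambda_\phi$. The vectors $u(x)-u(x')$ and $u^0(x)-u^0(x')$ have first entry zero and, by (3.3), the same distances between corresponding entries. So they agree up to sign. Taking $x'=y_0$ gives $u(x)=\pm u^0(x)$. Opposite signs at two points where $u^0\ne0$ would give $u^0(x)+u^0(x')=\pm(u^0(x)-u^0(x'))$, which is impossible.

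Thus $\{\lambda_\Psi,\lambda_\Phi\}=\{\lambda_\psi,\lambda_\phi\}$ as pairs of functions. Undoing the fixed normalization of $\gamma$ gives (A). ∎

*Proof of (B):* Pair $z\in\mathbb R^N$ with $g=\sum c_a\gamma_a$ by $\langle z,g\rangle:=\sum c_az_a$, so that $\langle\gamma^{(k)}(x),g\rangle=g^{(k)}(x)$. For $k\le N-2$, put $p_k(z,x):=\langle z,(\cdot-x)^k\rangle/k!$. Every $z\in O_{N-3}(x)$ satisfies

$$
p_{N-2}(z,x)=0,\qquad z_N=\sum_{k=0}^{N-2}p_k(z,x)f^{(k)}(x). \tag{3.4}
$$

If also $z\neq0$, the second relation shows that $(z_1,\dots,z_{N-1})\ne0$. Then $p_{N-2}(z,\cdot)$ is a nonzero polynomial, and the numbers $p_k(z,x)$ are not all zero.

Suppose that $0\ne\alpha(\theta(x))\in O_{N-3}(x)$ for most $x$ in an open interval. Let $S$ be the set of such $x$ at which $\theta$ is continuous. The analytic function $Q(\theta,x):=p_{N-2}(\alpha(\theta),x)$ vanishes at $(\theta(x),x)$ for $x\in S$. Let $k\ge1$ be least such that $\partial_x^kQ(\theta(x_0),x_0)\ne0$ for some $x_0\in S$.

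The implicit function theorem, applied to $\partial_x^{k-1}Q$, gives $x=\xi(\theta(x))$ for $x\in S$ near $x_0$, with $\xi$ analytic and nonconstant. Since $\xi$ has only countably many critical points, it can be inverted near $\theta(x_1)$ for some such $x_1\in S$. So near $x_1$, the function $\theta$ agrees on $S$ with an analytic function.

By continuity, the second relation in (3.4) now holds on a whole interval. It is a linear differential equation for $f$, possibly of order zero, whose coefficients are analytic and not all zero. Hence $f$ is analytic wherever the leading coefficient does not vanish. This contradicts the choice of $h$. ∎

*Proof of (C):* A curve $\Gamma$ of depth $0$ is a polynomial of degree $N-1$. Its derivatives up to that order are tame, and $\Gamma^{(N-1)}$ is constant. Apply Lemma 2 repeatedly. On a subinterval, some derivative $G$ has the profile of $\Gamma$ up to sign and satisfies $|G|\asymp a$ on $s(J)$.

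Divide by $a$, and change $s$ affinely so that $s(J)=[0,1]$. The polynomials $G$ then converge uniformly to a polynomial $\alpha$ without zeros on $[0,1]$. The profile is thus analytic, with $\theta(x)=\lim s(x)$. ∎

*Proof of (D):* Let $\beta$ be the profile of $\Gamma$. By (B), it is analytic on no subinterval. Shrink $J$ and choose $\ell_0$ so that $\ell_0\beta\ge\frac12$. Let $c_1,\dots,c_k$, with $k\le N-1$, be the points where $\ell_0\eta$ changes sign. Put

$$
P_j(t):=\prod_{l\le j}(t-c_l),\qquad\Gamma_j:=P_j(\partial_s)\Gamma=\mathcal L_\nu(P_j\eta).
$$

These are nonzero, since the support of $\nu$ has at least $N$ points, and hence tame.

Call a sequence $H$ *flat* on $J'$ if $|H(s)|\asymp ae^{cs}$ uniformly on $s(J')$, for some sequences $a>0$ and $c$. Apply Lemma 2 successively to $e^{-c_{j+1}s}\Gamma_j$, whose derivative is $e^{-c_{j+1}s}\Gamma_{j+1}$. After shrinking $J$, we reach

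$$
H=\mathcal L_\nu(P\eta),\qquad P=\pm P_j,
$$

with profile $\beta$, for which one of the following two cases holds.

*Case 1: $j=k$, and $H$ is flat on no subinterval.* We show that $\eta$ has a profile equal to $\pm\beta$.

Shrink $J$ so that $F:=\ell_0H\asymp|H|$ on $s(J)$. Since $P\ell_0\eta$ has one sign, $F$ is the transform of a positive measure. This measure is not a single atom, because $H$ is not flat. So $\log F$ is strictly convex. Define a scale and a family of exponentials by

$$
t(x):=(\log F)'(s(x)),\qquad E_x(s):=F(s(x))\,e^{t(x)(s-s(x))}.
$$

The ratio $F/E_x$ increases from $1$ as $s$ moves away from $s(x)$. As $H$ is nowhere flat,

$$
E_x(s(y))\ll F(s(y))\qquad(y\ne x). \tag{3.5}
$$

Suppose that the profile of $P\eta$ along $t$ differs from that of $H$ along $s$, at a point where both are defined. Separate these two unit vectors by a functional $\ell$. This gives a subinterval $J'$ and constants $\delta,K>0$ with

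$$
\delta F\le\ell H\le KF\ \text{ on } s(J'),\qquad P\ell\eta<0\ \text{ on } t(J').
$$

Choose $y_1<x_1<\dots<y_N<x_N$ in $J'$. By (3.5), the function $\ell H-2K\sum_lE_{x_l}$ is positive at each $s(y_l)$ and negative at each $s(x_l)$. It therefore has at least $2N-1$ zeros.

But this function is the transform of $P\ell\eta\,d\nu$ with negative atoms added in an interval where $P\ell\eta<0$. That measure has at most $2N-2$ sign changes, contradicting the Laguerre rule. So the profile of $\eta$ along $t$ is $\pm\beta$ for most $x$, and has order at most $i$.

*Case 2: $H$ is flat on $J$.* Divide $H$ by $ae^{cs}$ and change $s$ affinely. This changes $t$ affinely and multiplies $\nu$ by a positive function. We may thus assume that

$$
s(J)=[0,1],\qquad|H|\asymp1\ \text{ on }[0,1].
$$

By Lemma 3, $H$ converges locally uniformly on $(0,1)$ to an analytic map without zeros. If the monotone function $\theta(x):=\lim s(x)$ took values in $(0,1)$ on a subinterval, $\beta$ would be analytic there. In particular, *Case 2 does not occur when the original scale is $s(x)=x$.*

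Hence $\theta$ equals $0$ or $1$ on a subinterval. After the reflection $(x,s,t)\mapsto(-x,1-s,-t)$ if necessary, we may shrink $J$ so that $0<s(x)\ll1$ on it. For $x<y$, apply Lemma 3 to $z\mapsto H(2s(y)z)$. If $s(x)/s(y)$ had a positive limit, $\beta$ would be analytic on $[x,y]$. Therefore

$$
s(x)\ll s(y)\qquad(x<y). \tag{3.6}
$$

Define

$$
t(x):=-1/s(x),\qquad b(x):=\lim H(s(x)).
$$

Then $|b|$ lies between positive constants, $b=|b|\beta$ for most $x$, and

$$
b(y')-b(y)=\lim\int_{s(y)}^{s(y')}H',\qquad H'=\mathcal L_\nu(tP\eta). \tag{3.7}
$$

Since $\beta$ is not constant, $H'$ is nonzero and hence tame. Let $\tilde\beta$ be its profile along $s$.

*The profile of $tP\eta$ along $t$ is also $\tilde\beta$.* If not, we find as before $\ell$, $J'$ and $\delta>0$ with

$$
\ell H'\ge\delta|H'|\ \text{ on } s(J'),\qquad tP\ell\eta<0\ \text{ on } t(J').
$$

For $y<y'$ in $J'$, the number $\ell b(y')-\ell b(y)$ is at most a constant $K$. It is also positive, since otherwise (3.7) would make $b$, and hence $\beta$, constant on $[y,y']$.

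Now put $E_x(s):=|t(x)|e^{t(x)s}$. By (3.6), the integral of $E_x$ from $s(y)$ to $s(y')$ tends to $1$ if $y<x<y'$, and to $0$ if $x\notin[y,y']$. Divide $J'$ into $2N+2$ consecutive intervals, and choose a point $x_l$ in the interior of every second one. The integrals of $\ell H'-2K\sum_lE_{x_l}$ over the corresponding $s$-intervals alternate in sign. So this function has at least $2N+1$ zeros. Yet it is the transform of a measure with at most $2N-1$ sign changes. This contradiction shows that the profile of $\eta$ along $t$ is $\pm\tilde\beta$ for most $x$.

*The order of $\tilde\beta$ is at most $i+1$.* Take $i$ minimal for $\beta$ on $J$. By continuity of $\beta$, for most $y$ in a subinterval we have

$$
b(y)=\sum_{l\le i}a_l(y)\gamma^{(l)}(y),
$$

with the $a_l$ bounded and $|a_i|$ bounded away from zero. As $y\to x$ through such points,

$$
b(y)-b(x)\in O_i(x)+a_i(y)(y-x)\gamma^{(i+1)}(x)+o(|y-x|).
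$$

The length of this chord is thus at least a constant times $|y-x|$, while its distance from $O_{i+1}(x)$ is $o(|y-x|)$. By (3.1) and (3.7), its direction tends to $\pm\tilde\beta(x)$ whenever the latter is defined. Hence $\tilde\beta(x)\in O_{i+1}(x)$ for most $x$ in the subinterval.

*Case 2 does not occur when $\eta$ has depth $0$.* Suppose that $\eta(t)=\sum_{l<N}v_lt^l$. By (3.6), the ratio of the norms of any two terms at $t(x)$ is monotone in $x$, and has a finite positive limit for at most one $x$. So a single term dominates on a subinterval. After shrinking $J$, the profile $\tilde\beta$ therefore equals a fixed unit vector $e$ for most $x$.

Let $\ell$ be a functional with $\ell e=0$, and suppose that $\ell b$ is constant on no subinterval. After changing the sign of $\ell$ if necessary, there are arbitrarily many disjoint intervals $[y,y']$ with $\ell b(y')>\ell b(y)$. Fix finitely many of them, and take $\varepsilon>0$ small. By (3.7), the function $\ell H'-\varepsilon\,e\cdot H'$ is positive somewhere in each $[s(y),s(y')]$. It is negative somewhere between any two of these, because $\tilde\beta=e$. With enough intervals, this contradicts the tameness of $H'$.

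Apply this in turn to $N-1$ independent functionals vanishing on $e$. On a subinterval we obtain $b(x)=b_0+\vartheta(x)e$. After a further shrinking, $e\cdot H'>0$ on $s(J)$, so $\vartheta$ is monotone. Then $\beta$ is analytic there, a contradiction. This completes the proof of (D). ∎

We now combine the four assertions. The depths of $\Psi_n$ and $\Phi_n$ add up to $m-1$. If $m\le N$, both are at most $N-1$. If $m\le2N$, at least one is. In either case, (A) provides curves of some depth $d\le N-1$ with a profile of order $0$ along the scale $s(x)=x$.

Remove the $d$ transforms one at a time by (D). Neither the first removal nor the last raises the order, and each of the others raises it by at most one. So the order never exceeds $\max(d-2,0)\le N-3$, and (D) applies at every step. We arrive at curves of depth $0$ with a profile of order at most $N-3$. By (B) and (C) this is impossible, and Theorem 2 is proved. ∎

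*Remark 1.* The restriction $N\ge3$ is needed. For $N=2$, formula (2.2) gives $W_2=D_2\operatorname{span}(\mathbf 1,\theta)$ with $\theta$ an increasing sequence. The step (2.5) can then be applied directly to a curve of depth $0$, with $\sigma_i=R\theta_i$. So two matrices suffice for polynomial ensembles of two points.

*Remark 2.* As noted in [H], the resolvent identity does not require the measures to be positive. Theorem 2 does require it. Let $I_1,\dots,I_N$ be consecutive unit intervals. As in (2.5), a measure with $N$ atoms gives a curve $(\kappa_ae^{t\sigma_a})_{a\le N}$ of depth $1$. After division by the sum of its components, this curve tends boundedly to $(\chi_{I_1},\dots,\chi_{I_N})$ almost everywhere on $\bigcup I_a$.

For each $a$, the functions $\int_{I_a}e^{xt}\rho(t)\,dt$, with $\rho$ bounded and real, are dense in $L^2[-r,r]$. Indeed, a function orthogonal to all of them has an entire Laplace transform vanishing on $I_a$. So (2.1) holds with only two transforms if the second measure may be signed. With signed weights, and with levels understood as normalized signed measures, three matrices therefore approximate every polynomial ensemble in total variation, for every $N$.
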